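# The Local Complexity of BFGS SQP Methods Depends on the Degrees of Freedom, Not on the Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two full Hessian SQP methods that keep their BFGS matrices positive definite when the Hessian of the Lagrangian is indefinite: the method SALSA of Byrd, Tapia and Zhang, and Powell's damped method. Both are run with unit steps near a solution satisfying linear independence and the strong second-order sufficient condition. Strict complementarity is not required. Let $d$ be the number of degrees of freedom at the solution. Let $\kappa$ bound the smoothness and conditioning of the data, including the total factor by which the initial matrix underestimates the reduced Hessian. We prove that, from a ball of radius $\kappa^{-C}$, both methods reach relative accuracy $\varepsilon$ in

$$O\Big(D+\frac{\log(1/\varepsilon)}{\log(2+\log(1/\varepsilon)/D)}\Big)$$

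iterations, where $D=(2d+1)\log\kappa$ and all constants are absolute. The numbers of variables and of equality constraints do not enter and may be infinite. If $d$ is also infinite, local convergence is R-superlinear provided the initial Hessian error is compact on the tangent space alone. Examples show that the exponent in our error bound is essentially optimal, and that SALSA need not converge Q-superlinearly.

**Keywords:** BFGS method, SQP methods, iteration complexity, superlinear convergence, mesh independence.

## 1 Introduction

This paper asks how many iterations a quasi-Newton SQP method needs for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\ \ c(x)\le0. \tag{1.1}$$

Here $x$ and $h(x)$ lie in real Hilbert spaces, for instance $\mathbf R^n$ and $\mathbf R^m$, and $c$ has finitely many components. We use matrix notation for inner products and adjoints. The Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^T(h(x),c(x))$.

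Fix a KKT pair $(x_*,\lambda_*)$, and put $H=\nabla_x^2\ell(x_*,\lambda_*)$ and $e_k=x_k-x_*$. An active inequality is *strongly active* if its multiplier is positive and *weakly active* otherwise. Let $a(x)$ consist of $h(x)$ and the inequalities active at $x_*$, and let $A(x)=a'(x)^T$. The *tangent space* $\mathcal T$ is the common null space of the derivatives at $x_*$ of $h$ and of the strongly active inequalities. The number of *degrees of freedom* is $d=\dim\mathcal T$. With $n$ variables and $m$ equality constraints, $d=n-m$.

**Algorithm 1.1 (Local BFGS SQP Method)** *Given $x_0$ and a positive definite $B_0$, for $k=0,1,\dots$ let $s_k$ and $\lambda_{k+1}$ be the solution and multiplier of*

$$\begin{array}{ll}\text{minimize}&\nabla f(x_k)^Ts+\tfrac12s^TB_ks\\ \text{subject to}&h(x_k)+h'(x_k)s=0,\quad c(x_k)+c'(x_k)s\le0.\end{array}\tag{1.2}$$

*Stop if $s_k=0$. Otherwise set $x_{k+1}=x_k+s_k$ and $y_k=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1})$, form $\bar y_k$ by one of the rules below, and set*

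$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\bar y_k\bar y_k^T}{\bar y_k^Ts_k}. \tag{1.3}$$

**SALSA** [2]. Let $Q_{k+1}$ be the orthogonal projector onto the span of the gradients at $x_{k+1}$ of the equality constraints and of the inequalities with $\lambda_{k+1}^{(i)}>\|s_k\|^{1/2}$. Set $v_k=Q_{k+1}s_k$ if $\|Q_{k+1}s_k\|\ge\min\{\beta_1,\|s_k\|\}\|s_k\|$, and $v_k=s_k$ otherwise. Then $\bar y_k=y_k+\rho_kv_k$, where $\rho_k\ge0$ is determined by

$$\bar y_k^Ts_k=\max\{|y_k^Ts_k|,\ \nu\|Q_{k+1}s_k\|^2\}.$$

For equality constraints this is exactly the update of [2]. We have added the test on the multipliers, which is an identification rule of the kind studied in [3].

**PDA**, Powell's damped algorithm [12]. Set

$$\bar y_k=\theta_ky_k+(1-\theta_k)B_ks_k,\qquad \theta_k=\frac{1-\eta}{\max\{1-\eta,\ 1-y_k^Ts_k/s_k^TB_ks_k\}}. \tag{1.4}$$

Our assumptions are the usual ones, with their constants collected in one number $\kappa\ge2$. They are in force throughout.

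**Assumptions**

**A1** The functions $f,h,c$ are twice continuously differentiable on the ball of radius $1/\kappa$ about $x_*$. On this ball the first two derivatives of $(h,c)$ have operator norm at most $\kappa$, and $\nabla_x^2\ell(\cdot,\lambda_*)$ has norm and Lipschitz constant at most $\kappa$.

**A2** $\|A(x_*)w\|\ge\|w\|/\kappa$ for all $w$. Inactive inequalities have $c_i(x_*)\le-1/\kappa$, and strongly active ones have $\lambda_*^{(i)}\ge1/\kappa$.

**A3** $z^THz\ge\|z\|^2/\kappa$ for all $z\in\mathcal T$.

For a positive definite $B$ and a finite-dimensional subspace $V\subset\mathcal T$, let $\xi_i$ be the eigenvalues of the form $B$ relative to the form $H$ on $V$. Define

$$\Psi_V(B)=\sum_i\log\frac{(1+\xi_i)^2}{4\xi_i},\qquad U_V(B)=\sum_i\max\Big\{0,\log\frac3{4\xi_i}\Big\},$$

$$\Psi_k=\sup_{\dim V\le k}\Psi_V(B_0),\qquad U(B)=\sup_VU_V(B).$$

**A4** $\kappa^{-1}I\preceq B_0\preceq\kappa I$ and $U(B_0)\le\log\kappa$. Also $\nu\in[1/\kappa,\kappa]$ and $\beta_1>0$ for SALSA, and $\eta\in[1/\kappa,1/5]$ for PDA.

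We have $U(B_0)=0$ whenever $B_0\succeq\frac34H$ on $\mathcal T$, for example when $B_0=\kappa I$. If $d$ is finite, every boundedly invertible positive definite $B_0$ satisfies A4 for some $\kappa$.

The classical theory of these methods is asymptotic. Han [6] and Tapia [16] obtain local Q-superlinear convergence for augmented Lagrangian updates when the augmentation parameter exceeds an unknown threshold. Powell [11] proves an R-superlinear rate for PDA, assuming convergence and bounds on the matrices. Byrd, Tapia and Zhang [2] prove that rate for SALSA without matrix bounds, assuming that the iterates and multipliers converge. They leave open the local convergence of SALSA, the convergence of the subproblem multipliers, and whether the rate is Q-superlinear. Their proof uses the trace and determinant function of [1] on the whole space.

Explicit rates are more recent [7, 14]. For unconstrained problems with condition number $\kappa$, and with $B_0$ a suitable multiple of the identity, Rodomanov and Nesterov [14] obtain a local bound of the form $(Cn\log\kappa/k)^{k/2}$. Jin and Yu [8] give global rates for convex problems with linear equality constraints and a feasible start. Their bounds contain $n-m$ in place of $n$, because the method is then exactly BFGS on the reduced problem. In Hilbert space, superlinear convergence theorems for secant methods assume a compact initial error in the operator being approximated [5]. For reduced Hessian methods that operator acts on the tangent space [9].

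With nonlinear constraints, a full Hessian method is not equivalent to a reduced one. Its steps leave $\mathcal T$ and may meet negative curvature. The modification of $y_k$ then corrupts the reduced part of $B_k$, and this can happen infinitely often. We show that these steps nevertheless cost almost nothing. If $\|e_0\|\le\kappa^{-C}$, then both methods converge, and for each $\gamma\in(0,\frac12)$

$$\|e_k\|\le\Big(\frac{C_\gamma D_k}{k}\Big)^{\gamma k}\|e_0\|\quad\text{whenever } k\ge D_k:=\Psi_k+\log\kappa. \tag{1.5}$$

The quantity $\Psi_k$ involves $B_0$ and $H$ only on $\mathcal T$, and $D_k\le(2d+1)\log\kappa$. So a full Hessian method obeys essentially the bound known for unconstrained BFGS in $d$ variables. We know of no earlier result of this kind for nonlinear constraints. Together with an example, it also answers the three questions left open in [2].

The proof builds on an observation in [2, 11]: a step far from the tangent space is tied to a large recent gain in accuracy. From [14] we take the idea of pairing a logarithmic potential with an error measure that changes with $B_k$. The function $\Psi_V$ is twice the S-divergence [15] between the two forms. The main new tool is Lemma 2.4, which shows that $\Psi_V$ controls damped and undamped steps alike, with absolute constants.

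Section 2 analyzes a model iteration in the tangent space, and Section 3 compares one true iteration with it. Section 4 proves the main theorem. Section 5 gives the examples, and Section 6 closes the paper.

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $\|v\|_B^2=v^TBv$, and use $\|\cdot\|_H$ only on $\mathcal T$.

## 2 A Model Iteration on the Critical Cone

### 2.1 Two Facts about Updates

Give $V\subset\mathcal T$ the inner product $\langle u,v\rangle=u^THv$, and define $G_V$ on $V$ by $\langle u,G_Vv\rangle=u^TBv$. By eigenvalue interlacing, $U_V$ increases with $V$. We have

$$\Psi_V(B)=\log\frac{\det(I+G_V)^2}{\det(4G_V)}\ge0,\qquad U(B)=\sup_V\,\log\frac{(3/4)^{\dim V}}{\det G_V}\ge0. \tag{2.1}$$

**Lemma 2.1** *If $B'-B$ has rank at most $j$ and $e^{-\sigma}B\preceq B'\preceq e^\sigma B$, then*

$$U(B')\le U(B)+j\sigma,\qquad \Psi_V(B')\le\Psi_V(B)+3j\sigma.$$

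**Proof:** Each of the pencils $(G'_V,G_V)$ and $(I+G'_V,I+G_V)$ has at most $j$ eigenvalues different from one, and these lie in $[e^{-\sigma},e^\sigma]$. Now use (2.1). □

The update $B_+$ of $B$ by a pair with $\bar y^Ts>0$ satisfies

$$v^TB_+v=\min_\tau\,(v+\tau s)^TB(v+\tau s)+\frac{(\bar y^Tv)^2}{\bar y^Ts}. \tag{2.2}$$

The next lemma is classical when $\theta=1$ and $J$ is positive definite [4, 14].

**Lemma 2.2** *Let $J$ be symmetric, possibly indefinite. Let $\bar y=\theta Js+(1-\theta)Bs$ with $0<\theta\le1$ and $\bar y^Ts>0$. If $B\succeq\alpha J$ with $0<\alpha\le1$, then $B_+\succeq\alpha J$. If $B\preceq\alpha J$ with $\alpha\ge1$, then $B_+\preceq\alpha J$.*

**Proof:** Put $J'=\theta J+(1-\theta)B$ and $\alpha'=\alpha/(\theta+(1-\theta)\alpha)$. In the first case $\alpha'\le1$ and $B\succeq\alpha'J'\succeq\alpha J$. Since $J's=\bar y$, the right side of (2.2) with $J'$ in place of $B$ equals $v^TJ'v$. Hence $B_+\succeq\alpha'J'$. In the second case all the inequalities are reversed. □

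### 2.2 The Model Step

The critical cone $\mathcal C$ consists of those $t\in\mathcal T$ with $c_i'(x_*)t\le0$ for all weakly active $i$. Suppose $K\ge\kappa$ and $K^{-1}I\preceq B\preceq KI$, and define

$$\Phi_B(e)=\arg\min_{u\in\mathcal C}\ \{e^THu+\tfrac12\|u-e\|_B^2\}.$$

The point $u=\Phi_B(e)$ is characterized by the case $w=0$ of

$$u\in\mathcal C,\qquad (He+B(u-e)+w)^T(v-u)\ge0\quad\text{for all } v\in\mathcal C. \tag{2.3}$$

For general $w$, (2.3) implies

$$\|u-\Phi_B(e)\|\le K\|w\|,\qquad \|e\|\le3K^2(\|u-e\|+\|w\|). \tag{2.4}$$

For the first bound, add the variational inequalities for $u$ and $\Phi_B(e)$. For the second, take $v=0$ to get $u^THu\le u^T((H-B)(u-e)-w)$, and use A3. The first bound also shows that $\Phi_B$ has Lipschitz constant at most $2K^2$.

The *model step* from a nonzero $t\in\mathcal C$ is $z=\hat t-t$, where $\hat t=\Phi_B(t)$. It lies in $\mathcal T$, and $\|t\|\le3K^2\|z\|$. The *model update* $\hat B$ is the BFGS update of $B$ with $s=z$ and $y=Hz$. It is damped by (1.4) for PDA and is unmodified for SALSA.

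Let $V\subset\mathcal T$ be finite-dimensional and contain $t$ and $z$, and scale so that $\|z\|_H=1$. We work in coordinates orthonormal for $\langle\cdot,\cdot\rangle$, and let $G$ and $\hat G$ represent $B$ and $\hat B$ on $V$. Write $Gz=qz+b$ with $b\perp z$. The operator $S=G-Gzz^TG/q$ annihilates $z$, and we regard it as a positive definite operator on $z^\perp$. With $\zeta=1-\theta$,

$$\hat G=S+\frac{(\beta z+\zeta b)(\beta z+\zeta b)^T}{\beta},\qquad \beta=1+\zeta(q-1). \tag{2.5}$$

An undamped update has $\zeta=0$ and $\beta=1$. A damped update has $q>1/\eta$ and $\beta=\eta q$. The values $\zeta=1$, $\beta=q$ give $G$ itself. The Schur complement of the $(z,z)$ entry of $\hat G+\alpha I$ is

$$S+\alpha I+\frac{\alpha\zeta^2}{\beta(\beta+\alpha)}\,bb^T. \tag{2.6}$$

Finally, (2.3) with $v=t$ gives

$$\langle t,z\rangle\le-q. \tag{2.7}$$

We first show that the error can grow only at the expense of $U$.

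**Lemma 2.3** *Suppose $U(B)<\infty$, and put $\Delta^U=U(B)-U(\hat B)$. Then $\Delta^U\ge0$ and*

$$\|\hat t\|_H\le(1-K^{-C})\exp(2\Delta^U)\,\|t\|_H .$$

**Proof:** Since $U_V$ increases with $V$, it suffices to consider subspaces containing $t$ and $z$.

Let $q>3/4$ and $0<\alpha\le3/4$. Either $\zeta=0$, or $\zeta=(\beta-1)/(q-1)$ with $1<\beta<q$. In both cases

$$\zeta^2\le\frac{\beta(\beta-\alpha)}{q(q-\alpha)}.$$

By (2.6) with $-\alpha$ in place of $\alpha$, $\hat G$ has no more eigenvalues below $\alpha$ than $G$ has. Integrating these counts against $d\alpha/\alpha$ gives $U_V(\hat B)\le U_V(B)$.

Let $q\le3/4$, so that $\hat G=S+zz^T$. Let $V_-\subset z^\perp$ be spanned by the eigenvectors of $S$ with eigenvalues below $3/4$. The compression of $G$ to $V_-+\mathbf Rz$ has determinant $q\det(S|_{V_-})$. By (2.1), $U(B)\ge U_V(\hat B)+\log(3/(4q))$. Thus in all cases

$$\Delta^U\ge\max\{0,\log(3/(4q))\}.$$

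By (2.7), $\|t\|_H\ge q$ and $\|\hat t\|_H^2\le\|t\|_H^2+1-2q$. If $q\ge2/3$, the assertion follows because $\|t\|_H\le K^C$. If $q<2/3$, then

$$\frac{\|\hat t\|_H}{\|t\|_H}\le\max\Big\{1,\frac1q-1\Big\}\le\frac1{2q^2}\le\frac89\exp(2\Delta^U).\qquad □$$

To obtain a superlinear rate we measure the error by

$$E(t,B)=\max_{u\in\mathcal C\cap V}\ \{\|t\|_H^2-\|u\|_H^2-\|u-t\|_B^2\}.$$

When $\mathcal C=\mathcal T$ this equals $\langle t,(I+G)^{-1}t\rangle$. Restricting $u$ to the segment $[0,t]$ gives the lower bound in

$$K^{-C}\|t\|_H^2\le E(t,B)\le\|t\|_H^2. \tag{2.8}$$

**Lemma 2.4** *Put $\Delta=\Psi_V(B)-\Psi_V(\hat B)$. Then $\Delta\ge0$ and*

$$E(\hat t,\hat B)\le12\,e^\Delta(e^\Delta-1)\,E(t,B).$$

**Proof:** Taking $u=t+qz/(1+q)$ and using (2.7), we get

$$E(t,B)\ge\frac{q^2}{1+q}. \tag{2.9}$$

Put $\pi=z-Gz$. For $u\in\mathcal C\cap V$ and $v=u-\hat t$, (2.3) gives $\langle\hat t,v\rangle\ge\langle\pi,v\rangle$. Therefore

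$$E(\hat t,\hat B)\le\max_{v\in V}\{-2\langle\pi,v\rangle-\langle v,(I+\hat G)v\rangle\}=\langle\pi,(I+\hat G)^{-1}\pi\rangle=:R.$$

Define

$$\omega=\langle b,(I+S)^{-1}b\rangle,\qquad F=q+1+\frac\omega q,\qquad \hat F=\beta+1+\frac{\zeta^2\omega}\beta.$$

By (2.6), $\det\hat G=\beta\det S$ and $\det(I+\hat G)=\hat F\det(I+S)$. The same formulas hold for $G$, with $q$ and $F$. Eliminating the $z$ component of $\pi=(1-q)z-b$ in $I+\hat G$ leaves the vector $-2b/(\beta+1)$. Hence

$$e^\Delta=\frac{\beta F^2}{q\hat F^2},\qquad R=\frac{(q-1)^2}{\beta+1}+\frac{4\omega}{(\beta+1)\hat F}.$$

*Case 1: the update is undamped.* Then $\hat F=2$ and $R=\frac12(q-1)^2+\omega$, so

$$e^\Delta-1=\frac{F^2-4q}{4q}\ge\frac{(q-1)^2+2\omega}{4q}=\frac R{2q}.$$

Also $(1+q)/q\le F^2/q=4e^\Delta$. Thus $R\le8e^\Delta(e^\Delta-1)q^2/(1+q)$.

*Case 2: the update is damped.* Then $\zeta\le\beta/q=\eta$ and $(\beta+1)/(q+1)\le2\eta/(1+\eta)$. It follows that $\hat F\le2\eta F/(1+\eta)$, and so

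$$e^\Delta\ge\frac{(1+\eta)^2}{4\eta}\ge\frac95.$$

Using $1/\eta\le4e^\Delta$, $\omega\le qF$ and $F/\hat F=(e^\Delta/\eta)^{1/2}$, we find

$$R\le\frac q\eta+\frac{2qF}{\hat F}\le8qe^\Delta.$$

Since $q>5$, we have $q\le\frac65q^2/(1+q)$. Also $1\le\frac54(e^\Delta-1)$. Thus $R\le12e^\Delta(e^\Delta-1)q^2/(1+q)$.

In both cases (2.9) completes the proof. □

## 3 Estimates for a Single Iteration

Lemmas 3.1, 3.2 and 3.4 concern an index $k$ at which

$$K\ge\kappa,\qquad K^{-1}I\preceq B_k\preceq KI,\qquad 0<\|e_k\|\le K^{-C_*}, \tag{3.1}$$

where $C_*$ is a sufficiently large absolute constant. In the estimates of Sections 3 and 4, $O(\delta)$ denotes a quantity of norm at most $K^C\delta$. Let $Q$ be the orthogonal projector onto $\mathcal T^\perp$.

### 3.1 The Subproblem

**Lemma 3.1** *Under (3.1), subproblem (1.2) has a unique solution and multiplier, and*

$$s_k=O(\|e_k\|),\qquad e_k=O(\|s_k\|),\qquad \lambda_{k+1}-\lambda_*=O(\|e_k\|),$$

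$$e_{k+1}=\Phi_{B_k}(e_k)+O(\|e_k\|^2). \tag{3.2}$$

*Moreover $Q_{k+1}=Q+O(\|e_k\|)$, and $y_k=H_ks_k$ for a symmetric $H_k=H+O(\|e_k\|)$.*

**Proof:** Write $A_k=A(x_k)$ and $A_*=A(x_*)$. Let $\mathcal N$ be the cone of vectors whose weakly active components are nonpositive and whose other components vanish. Then $\mathcal C=\{u:A_*^Tu\in\mathcal N\}$. Consider the problem

$$\text{minimize }\ \nabla_x\ell(x_k,\lambda_*)^Ts+\tfrac12s^TB_ks\quad\text{subject to}\quad a(x_k)+A_k^Ts\in\mathcal N.$$

The operator $A_k$ is bounded below by $1/(2\kappa)$, so there is a feasible point of size $O(\|e_k\|)$. Also $\nabla_x\ell(x_k,\lambda_*)=He_k+O(\|e_k\|^2)$. Hence the solution $s$ is $O(\|e_k\|)$. So is its multiplier $\mu$, because

$$\nabla_x\ell(x_k,\lambda_*)+B_ks+A_k\mu=0. \tag{3.3}$$

By the margins in A2, the strongly active components of $\lambda_*+\mu$ are positive and the linearized inactive constraints hold strictly. Thus $(s,\lambda_*+\mu)$ is a KKT pair of (1.2). It is unique by strict convexity and the injectivity of $A_k$.

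By A2 there is $u=e_{k+1}+O(\|e_k\|^2)$ with $A_*^Tu=a(x_k)+A_k^Ts$. Then $u\in\mathcal C$, and $\mu^TA_*^T(v-u)\le0$ for all $v\in\mathcal C$. So (3.3) gives (2.3) with $e=e_k$ and $w=O(\|e_k\|^2)$. Now (2.4) yields (3.2) and $e_k=O(\|s_k\|)$.

The weakly active multipliers are $O(\|s_k\|)$, and the strongly active ones exceed $1/(2\kappa)$. The test defining $Q_{k+1}$ therefore selects exactly the strongly active inequalities, and A1 and A2 give the estimate for $Q_{k+1}$. Finally, take $H_k=\int_0^1\nabla_x^2\ell(x_k+\tau s_k,\lambda_{k+1})\,d\tau$. □

### 3.2 Updates along an Arbitrary Step

Put $M=H+4\kappa^3Q$. Then $Mz=Hz$ for $z\in\mathcal T$. If $z\in\mathcal T$ and $u\perp\mathcal T$, then

$$(z+u)^TH(z+u)\ge\frac{\|z\|^2}{2\kappa}-(2\kappa^3+\kappa)\|u\|^2.$$

Consequently

$$(2\kappa)^{-1}I\preceq M\preceq5\kappa^3I. \tag{3.4}$$

The next lemma is a quantitative form of [2, Theorem 3.1].

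**Lemma 3.2** *Under (3.1), SALSA satisfies*

$$\|\bar y_k\|\le\kappa^C\|s_k\|,\qquad \bar y_k^Ts_k\ge\kappa^{-C}\|s_k\|^2,\qquad \|\bar y_k-y_k\|\le\kappa^C\|Q_{k+1}s_k\|. \tag{3.5}$$

*Hence $\|B_{k+1}\|\le\|B_k\|+\kappa^C$ and $\|B_{k+1}^{-1}\|\le\kappa^C(\|B_k^{-1}\|+1)$.*

**Proof:** By Lemma 3.1 and (3.4), $\|y_k\|\le2\kappa\|s_k\|$ and

$$y_k^Ts_k\ge\frac{\|s_k\|^2}{4\kappa}-4\kappa^3\|Q_{k+1}s_k\|^2.$$

If $\|Q_{k+1}s_k\|^2\le\|s_k\|^2/(32\kappa^4)$, then $y_k^Ts_k\ge\|s_k\|^2/(8\kappa)\ge\nu\|Q_{k+1}s_k\|^2$, and $\bar y_k=y_k$.

Otherwise $\bar y_k^Ts_k\ge\|s_k\|^2/(32\kappa^5)$. Since $v_k^Ts_k=\|v_k\|^2$ and $\|v_k\|\ge\|Q_{k+1}s_k\|$, we also have

$$\|\bar y_k-y_k\|=\frac{(\bar y_k-y_k)^Ts_k}{\|v_k\|}\le\frac{4\kappa\|s_k\|^2}{\|Q_{k+1}s_k\|}\le128\kappa^5\|Q_{k+1}s_k\|.$$

This proves (3.5). The matrix bounds follow from (1.3) and the inverse BFGS formula. □

For PDA we need a different argument, because $\bar y_k$ involves $B_k$. Define the quadratic form

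$$B^\flat(v)=\min_{z\in\mathcal T}\|v+z\|_B^2\le\|v\|_B^2.$$

By (2.2), an update along a vector in $\mathcal T$ does not decrease $B^\flat$.

**Lemma 3.3** *Let $J$ be symmetric, with $-\Gamma B\preceq J\preceq\Lambda B$ and $1\le\Lambda\le\Gamma$.*

*(a) For any $s\ne0$, the PDA update with $y=Js$ satisfies*

$$-20\kappa^2\Lambda^2\Gamma B_+\preceq J\preceq\Lambda B_+,\qquad B\preceq9\kappa^2\Lambda\Gamma B_+,\qquad \|B_+\|\le5\kappa\Lambda^2(\|B\|+\|J\|).$$

*(b) If $J=H$, then $-v^THv\le\Gamma(1+2\kappa\Lambda\|B\|)B^\flat(v)$ for all $v$.*

**Proof:** Put $R=\Lambda B-J$, so that $0\preceq R\preceq2\Gamma B$.

(a) Lemma 2.2 gives $J\preceq\Lambda B_+$. Scale so that $\|s\|_B=1$, and put $\phi=1+\max\{0,-y^Ts\}$ and $\beta=\bar y^Ts$. Then

$$1\le\phi\le2\Gamma,\qquad \theta\le1/\phi,\qquad s^TRs\le\Lambda\phi,\qquad \beta\ge1/\kappa.$$

Let $v^TB_+v=1$, and write $v=w+\tau s$ with $w^TBs=0$. Then $\bar y^Tw=-\theta w^TRs$. By (2.2), $\|w\|_B\le1$ and $(\bar y^Tw+\tau\beta)^2\le\beta$. The Cauchy–Schwarz inequality for $R$ gives $(\bar y^Tw)^2\le2\Lambda\Gamma/\phi$. Since $2\Lambda\Gamma/\phi\ge1$, we obtain $\tau^2\phi\le8\kappa^2\Lambda\Gamma$. Hence

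$$v^TBv\le1+\tau^2\le9\kappa^2\Lambda\Gamma,\qquad -v^TJv\le v^TRv\le4\Gamma+2\tau^2\Lambda\phi\le20\kappa^2\Lambda^2\Gamma.$$

Finally, $\bar y=(\theta\Lambda+1-\theta)Bs-\theta Rs$, so $\|\bar y\|^2\le2\Lambda^2\|B\|+2\Lambda\|R\|$. The last bound now follows from $\|B_+\|\le\|B\|+\kappa\|\bar y\|^2$.

(b) Write $v=u+z$, with $z\in\mathcal T$ and $u$ $B$-orthogonal to $\mathcal T$. Then $B^\flat(v)=\|u\|_B^2$, and

$$(z^THu)^2=(z^TRu)^2\le2\Lambda\Gamma\|B\|\,\|z\|^2\|u\|_B^2.$$

Insert this in $-v^THv\le\Gamma\|u\|_B^2+2|z^THu|-\|z\|^2/\kappa$, and maximize over $\|z\|$. □

### 3.3 Tangential Steps

Let $t_k$ be the point of $\mathcal C$ nearest to $e_k$. We call the index $k$ *tangential* if $k\ge1$ and

$$\|e_k-t_k\|\le\|e_k\|^{4/3}.$$

For such $k$, let $z_k$, $\hat t_k$ and $\hat B_k$ be the results of the model step from $(t_k,B_k)$.

**Lemma 3.4** *Suppose that (3.1) holds and $k$ is tangential. Then $\frac12\|e_k\|\le\|t_k\|\le\|e_k\|$, the difference $B_{k+1}-\hat B_k$ has rank at most four, and*

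$$\|t_{k+1}-\hat t_k\|_H\le\sigma_k\|t_k\|_H,\qquad e^{-\sigma_k}\hat B_k\preceq B_{k+1}\preceq e^{\sigma_k}\hat B_k,$$

*where $\sigma_k=K^C\|e_k\|^{1/3}$.*

**Proof:** The bounds on $\|t_k\|$ are immediate. By (3.2) and the Lipschitz continuity of $\Phi_{B_k}$, we have $e_{k+1}=\hat t_k+O(\|e_k\|^{4/3})$. Projection onto $\mathcal C$ is nonexpansive, so the same estimate holds for $t_{k+1}$.

It follows that $s_k-z_k$, $y_k-Hz_k$ and $Q_{k+1}s_k$ are all $O(\|e_k\|^{4/3})$, while $\|z_k\|\ge K^{-C}\|e_k\|$. Thus $\bar y_k$ differs from its model counterpart by $O(\|e_k\|^{4/3})$. For SALSA this follows from (3.5). For PDA it holds because $\theta$ in (1.4) is a Lipschitz function of $y^Ts/s^TBs$.

In both updates the vectors are $O(\|e_k\|)$ and the denominators are at least $K^{-C}\|e_k\|^2$. Hence $B_{k+1}-\hat B_k=O(\|e_k\|^{1/3})$, and this difference is a sum of four rank-one terms. Lemma 2.2 with $J=M$ gives $K^{-C}I\preceq\hat B_k\preceq K^CI$, which turns the estimate into the relative bound. □

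## 4 Convergence Rate of SALSA and PDA

We now state the main result. If the algorithm stops at $x_*$, later errors are taken to be zero. In the proofs we may therefore assume that the errors are nonzero.

**Theorem 4.1** *There are absolute constants $C_0$ and $C$ with the following property. Suppose that A1–A4 hold and $\|x_0-x_*\|\le\kappa^{-C_0}$. Then Algorithm 1.1, with either the SALSA rule or the PDA rule, is well defined, and $(x_k,\lambda_k)\to(x_*,\lambda_*)$. Moreover, for all $k\ge1$ and $0<r\le1$,*

$$\|e_k\|+\|\lambda_{k+1}-\lambda_*\|\le r^k\exp\Big(\frac C{r^2}\Big[\Psi_k+\log\kappa\cdot\log^6\frac2r\Big]\Big)\|e_0\|. \tag{4.1}$$

We divide the iteration into *phases*. Each consists of one nontangential index and the tangential indices that follow it. To record the condition of the matrices, we say that $B$ has *profile* $p=(p_1,\dots,p_5)$, where $p_0:=\log\kappa\le p_1\le\dots\le p_5$, if

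$$H\preceq e^{p_1}B,\quad \|B\|\le e^{p_2},\quad -H\preceq e^{p_3}B,\quad \|B^{-1}\|\le e^{p_4},\quad U(B)\le p_5.$$

For SALSA the first and third conditions are omitted. Let $p[C]$ be the profile with entries $p_i+Cp_{i-1}$. The next lemma shows that, over a whole phase, each entry grows by at most a multiple of the *preceding* one.

**Lemma 4.1** *There are absolute constants $C_1,C_2,C_3$ with the following property. Let $B_j$ have profile $p$, put $K=\exp(p[C_1]_5)$, and suppose $\|e_j\|\le K^{-C_2}$. As long as the indices $j+1,\dots,k-1$ are tangential, $x_k$ and $B_k$ are well defined, $B_k$ has profile $p[C_1]$, and*

$$\|e_k\|\le K^{C_3}\exp\big(-(k-j)K^{-C_3}\big)\|e_j\|. \tag{4.2}$$

**Proof:** We first show that $B_{j+1}$ has profile $p[C]$. For SALSA the two norm bounds are in Lemma 3.2.

For PDA, Lemma 3.1 gives $\|H_j-H\|\le1/K$, so $\pm(H_j-H)\preceq B_j$. Lemma 3.3(a) therefore applies with $J=H_j$, $\Lambda=2e^{p_1}$ and $\Gamma=2e^{p_3}$. It gives the two norm bounds, and it gives the first and third conditions with $H_j$ in place of $H$. If $C_1$ is large, then $\|B_{j+1}^{-1}\|\le K$. Hence $\pm(H_j-H)\preceq B_{j+1}$, and these two conditions pass to $H$.

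For either method the norm bounds imply $e^{-Cp_4}B_j\preceq B_{j+1}\preceq e^{Cp_4}B_j$. Lemma 2.1 then gives $U(B_{j+1})\le p_5+Cp_4$. Also $\|e_{j+1}\|\le K^C\|e_j\|$.

We continue by induction. Suppose that the conclusion holds up to $k>j$ and that $j+1,\dots,k$ are tangential. By (4.2), Lemma 3.4 applies at these indices, and

$$\sum_{j<i\le k}\sigma_i\le K^C\|e_j\|^{1/3}. \tag{4.3}$$

This is smaller than any prescribed power of $1/K$ when $C_2$ is large. The constants obtained below use only this smallness, so $C_2$ can be chosen after $C_1$ and $C_3$.

By Lemma 2.2, model updates preserve the bounds $B\succeq\alpha H$ and $B\succeq\alpha M$ for $\alpha\le1$, and $B\preceq\alpha M$ for $\alpha\ge1$. They also do not decrease $B^\flat$. By Lemma 3.4 and (4.3), each such bound on $B_{j+1}$ holds for $B_{k+1}$ up to a factor of two. This gives the first profile condition. With (3.4) it gives

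$$\|B_{k+1}^{\pm1}\|\le20\kappa^4\max\{1,\|B_{j+1}^{\pm1}\|\}.$$

For PDA, Lemma 3.3(b) applied to $B_{j+1}$ gives

$$-v^THv\le e^{p_3+Cp_2}B_{j+1}^\flat(v)\le2e^{p_3+Cp_2}\,v^TB_{k+1}v.$$

Lemmas 2.1 and 3.4 give

$$U(B_{k+1})+\sum_{j<i\le k}\Delta_i^U\le U(B_{j+1})+1\le\log K, \tag{4.4}$$

and each $\Delta_i^U$ is nonnegative by Lemma 2.3. Thus $B_{k+1}$ has profile $p[C_1]$ for an absolute $C_1$.

Lemmas 2.3 and 3.4 also give, for $j<i\le k$,

$$\|t_{i+1}\|_H\le(1-\tfrac12K^{-C})\exp(2\Delta_i^U)\|t_i\|_H.$$

Multiply these inequalities for $j<i<k$, and use (4.4) and $\|e_{k+1}\|\le K^C\|t_k\|_H$. This proves (4.2) at $k+1$ with an absolute $C_3$. □

**Proof of Theorem 4.1:** Let $0=j_0<j_1<\cdots$ be the nontangential indices, of which there may be finitely many, and put $\delta_N=\|e_{j_N}\|$.

*Step 1: convergence.* The matrix $B_0$ has the profile $p^{(0)}$ whose five entries equal $2\log\kappa$. Define $p^{(N+1)}=p^{(N)}[C_1]$ and $K_N=\exp(p_5^{(N+1)})$. This recursion is triangular with unit diagonal, so

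$$\log K_N\le C(N+1)^5\log\kappa. \tag{4.5}$$

Given any absolute $C_4$, we can therefore choose $C_0\ge3$ so that $\delta_0^{(5/4)^N}\le K_N^{-C_4}$ for all $N$. We take $C_4$ large enough for the estimates below.

We claim that $B_{j_N}$ has profile $p^{(N)}$ and that $\delta_N\le\delta_0^{(5/4)^N}$. This holds for $N=0$. If it holds for $N$, then Lemma 4.1 applies to phase $N$ with $K=K_N$, and it supplies the next profile. Suppose that the next phase begins at $l=j_{N+1}$. Since $l$ is not tangential, (3.2) gives

$$\|e_l\|^{4/3}<\operatorname{dist}(e_l,\mathcal C)\le K_N^C\|e_{l-1}\|^2.$$

Together with $\|e_{l-1}\|\le K_N^C\delta_N$, this yields

$$\delta_{N+1}\le K_N^C\delta_N^{1/2}\|e_{l-1}\|\le\delta_N^{1/3}\|e_{l-1}\|\le\delta_N^{5/4}, \tag{4.6}$$

which proves the claim.

In phase $N$ the primal and multiplier errors are at most $K_N^C\delta_N\le\delta_N^{1/2}$. This proves convergence if there are infinitely many phases. If there is a last phase, convergence follows from (4.2) and Lemma 3.1.

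*Step 2: the total decrease of the potential.* Fix $k$, and suppose that it lies in phase $\bar N$. Let $V$ be the span of the vectors $t_i$ and $z_i$ over the tangential indices $i\le k$. Then $\dim V\le2k$. Splitting an eigenbasis of $V$ into two parts shows that $\Psi_V(B_0)\le2\Psi_k$.

For tangential $i\le k$ put $\Delta_i=\Psi_V(B_i)-\Psi_V(\hat B_i)\ge0$. Lemma 2.1 gives

$$\Psi_V(B_{i+1})\le\begin{cases}\Psi_V(B_i)-\Delta_i+12\sigma_i,& i\text{ tangential},\\ \Psi_V(B_i)+C\log K_N,& i=j_N.\end{cases}$$

We sum these inequalities and use (4.3), (4.5) and $\Psi_V\ge0$. The result is

$$\sum_{i<k,\ i\text{ tangential}}\Delta_i\le2\Psi_k+C(\bar N+1)^6\log\kappa. \tag{4.7}$$

*Step 3: progress within a phase.* Put $E_i=E(t_i,B_i)$, and let $i$ and $i+1\le k$ be tangential indices in phase $N$. The maximizer $u$ in the definition of $E_{i+1}$ has $\|u\|_H\le\|t_{i+1}\|_H=O(\|e_i\|)$. Using the same $u$ in $E(\hat t_i,\hat B_i)$ and applying Lemma 3.4, we get

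$$E_{i+1}\le E(\hat t_i,\hat B_i)+K_N^C\|e_i\|^{7/3}.$$

By Lemma 2.4, (2.8) and the inequality $\tau\le r^2e^{\tau/r^2}$,

$$E_{i+1}\le(12\Delta_ie^{2\Delta_i}+\sigma_i')E_i\le r^2\exp\Big(\frac{14\Delta_i+\sigma_i'}{r^2}\Big)E_i.$$

Here $\sigma_i'=K_N^C\|e_i\|^{1/3}$. By (4.2), the sum of the $\sigma_i'$ over the phase is at most one.

Let $l_N$ be the last index of phase $N$ that does not exceed $k$. Passing between $E_i$ and $\|e_i\|^2$ costs a factor $K_N^C$ at each end of the phase, and so does the step from $j_N$. Since $\log(1/r)\le r^{-2}$, we obtain

$$\log\frac{\|e_{l_N}\|}{\delta_N}\le(l_N-j_N+1)\log r+\frac C{r^2}\Big(\log K_N+\sum_{j_N<i<l_N}\Delta_i\Big). \tag{4.8}$$

This also holds when $l_N=j_N$.

*Step 4: summation over the phases.* For $N<\bar N$, (4.6) gives

$$\log\frac{\delta_{N+1}}{\|e_{l_N}\|}\le\tfrac13\log\delta_N\le-(5/4)^N\log\kappa.$$

Add these inequalities to (4.8) for $N=0,\dots,\bar N$, and use (4.5) and (4.7). We find

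$$\log\frac{\|e_k\|}{\|e_0\|}\le k\log r+\frac{C\Psi_k}{r^2}+\Big[\frac{C(\bar N+1)^6}{r^2}-\Big(\frac54\Big)^{\bar N}\Big]\log\kappa. \tag{4.9}$$

Since $\|\lambda_{k+1}-\lambda_*\|\le K_{\bar N}^C\|e_k\|$, the same estimate holds, with a larger $C$, for the sum of the two errors.

If the bracket in (4.9) is positive, then $(5/4)^{\bar N/2}\le C/r^2$, and hence $\bar N+1\le C\log(2/r)$. So the bracket never exceeds $Cr^{-2}\log^6(2/r)$. This proves (4.1). □

**Corollary 4.1** *Assume the hypotheses of Theorem 4.1. For every $\gamma\in(0,\frac12)$, the bound (1.5) holds with $C_\gamma$ depending only on $\gamma$. If $D_k\le D$ for all $k$ and $0<\varepsilon<1$, then $\|e_k\|\le\varepsilon\|e_0\|$ for all*

$$k\ge C\Big(D+\frac{\log(1/\varepsilon)}{\log(2+\log(1/\varepsilon)/D)}\Big). \tag{4.10}$$

*If $d$ is finite, one may take $D=(2d+1)\log\kappa$.*

**Proof:** We have $r^{-2}\log^6(2/r)\le C_\gamma r^{-1/\gamma}$. Taking $r=(D_k/k)^\gamma$ in (4.1) gives (1.5).

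With $\gamma=1/3$ and $k\ge CD$, it follows that $\|e_k\|\le(D/k)^{k/6}\|e_0\|$. Condition (4.10) implies $k/D\ge(2+\log(1/\varepsilon)/D)^{1/2}$, and therefore $k\log(k/D)\ge6\log(1/\varepsilon)$.

Finally, the eigenvalues $\xi_i$ for $B_0$ lie in $[\kappa^{-2},\kappa^2]$, and $\log((1+\xi)^2/(4\xi))\le|\log\xi|$. □

For finite $d$, the condition on $U(B_0)$ affects only the radius. Suppose that all the other assumptions hold with a constant $\kappa_0$. Then A4 holds with $\kappa=\kappa_0^{2d+1}$, and $D_k\le(4d+1)\log\kappa_0$. The radius is then exponentially small in $d$, but it is still independent of the number of variables.

The corollary also bounds the memory that is needed. If the matrix is reset to $B_0$ every $L=\lceil CD\rceil$ iterations, each cycle reduces the error by a factor of at least $2^L$. Only $2L$ update vectors need be stored.

**Corollary 4.2** *Assume A1–A3, let $B_0$ be positive definite and boundedly invertible, and let $\nu,\beta_1>0$ and $0<\eta\le1/5$. Suppose that $(I-Q)(B_0-H)(I-Q)$ is compact, with singular values $\alpha_1\ge\alpha_2\ge\cdots$. Then A4 holds after $\kappa$ is enlarged, and*

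$$\Psi_k\le\kappa^4(\alpha_1^2+\dots+\alpha_k^2).$$

*In particular, both versions of Algorithm 1.1 converge locally and R-superlinearly.*

**Proof:** On any $V$, order the $\xi_i$ by decreasing distance from one. By A3 and the minimax principle, $|\xi_i-1|\le\kappa\alpha_i$. The number of $\xi_i$ below $3/4$ is therefore bounded independently of $V$, so $U(B_0)<\infty$. Also

$$\log\frac{(1+\xi_i)^2}{4\xi_i}\le\frac{(\xi_i-1)^2}{4\xi_i}\le\kappa^4\alpha_i^2.$$

Thus $D_k/k\to0$, and (1.5) applies. □

**An Application to Control Problems.** Suppose that $x$ consists of a state and a control, and that $\mathcal T$ is the graph of a compact linearized control-to-state map. The compactness hypothesis of Corollary 4.2 then holds whenever the control–control block of $B_0-H$ is compact. The other blocks of $B_0$ need not approximate those of $H$. Moreover, a family of discretizations with a common $\kappa$ and common bounds on the $\alpha_i$ has a common radius of convergence and a common error bound.

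## 5 Examples

### 5.1 The Exponent

The following is a standard tridiagonal construction; see [10, Section 2.1]. Let $0<\alpha\le1/8$, and let $H$ be the tridiagonal matrix of order $k+1$ with diagonal entries $1$ and off-diagonal entries $-\alpha$. Take $f(x)=\frac12x^THx$ with no constraints, $B_0=I$, and $x_0=\delta H^{-1}(1,0,\dots,0)^T$ with $\delta>0$ small.

The spectrum of $H$ lies in $[1-2\alpha,1+2\alpha]$. Hence $U(B_0)=0$, every $\Psi_i$ is at most $4k\alpha^2$, and $\kappa$ depends only on $\nu$ or $\eta$.

By induction, $s_i$ and $B_i-I$ are supported on the first $i+1$ coordinates, for either method. So $x_k$ and $x_0$ have the same last coordinate, which is at least $\delta\alpha^k$ by the Neumann series. Therefore

$$\|e_k\|\ge\tfrac34\alpha^k\|e_0\|.$$

Given $D$ and $k\ge64D$, the choice $\alpha^2=D/k$ gives $\Psi_i\le4D$ for all $i$ and

$$\|e_k\|\ge\tfrac34(D/k)^{k/2}\|e_0\|.$$

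Thus (1.5) fails for every $\gamma>1/2$. The same construction in $\ell^2$ shows that compactness cannot simply be dropped from Corollary 4.2.

### 5.2 Failure of Q-Superlinear Convergence

It remains to answer the question in [2] about the Q-rate of SALSA.

**Theorem 5.1** *Let $\nu,\beta_1>0$ and $\Omega\ge4$. There is a $C^\infty$ problem with two variables and one equality constraint, and a starting point satisfying the hypotheses of Theorem 4.1 with $B_0=I$, for which SALSA gives*

$$\|e_{3j}\|\ge(1-3/\Omega)\|e_{3j-1}\|>0\quad\text{for all } j\ge1.$$

**Proof:** Write $x=(u,v)$ and put $\alpha=(2\Omega\nu)^{1/2}$. Let $\chi$ be a smooth function equal to one for $\|x\|\le1/2$ and to zero for $\|x\|\ge1$. Define

$$f=\tfrac12(u^2-\alpha^2v^2)-\alpha u\,\varphi(x),\qquad h=v-\varphi(x),\qquad \varphi=\sum_{j\ge1}\delta_j\chi_j,$$

where $\chi_j(x)=\chi((x-w_j)/r_j)$, $w_1=0$ and $w_{j+1}=w_j+\delta_j(\alpha,1)$. Where the first $j$ cutoffs equal one and the rest vanish, this problem coincides with a quadratic program whose solution is $w_{j+1}$.

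We choose $r_j$ and then $\delta_j>0$ inductively, so that $\varphi$ is constant near every iterate. Then $\nabla h=(0,1)^T$ at every iterate, and the multipliers do not affect $y_k$.

Suppose that $x_{3j-3}=w_j+(a_j,0)$ with $a_j\ne0$, and that $(B_{3j-3})_{11}=1$. For $j=1$ this defines $x_0$. Choose $r_j$ smaller than the distance from $w_j$ to $x_0,\dots,x_{3j-3}$. For small $\delta_j$, the next three steps are as follows.

1. The first step is $(-a_j,0)$ and reaches $w_j$. Here $y=(-a_j-\alpha\delta_j,0)$ is not modified. The new matrix has first column $(1+\alpha\delta_j/a_j,\,0)^T$.

2. The second step is $s=\delta_j(\alpha/(1+\alpha\delta_j/a_j),\,1)$. It reaches $x_{3j-1}=w_{j+1}+(b_j,0)$ with $b_j\ne0$. As $\delta_j\to0$ we have $y^Ts=o(\delta_j^2)$ and $\|Qs\|=\delta_j\ge\|s\|^2$. So SALSA changes only the second component of $y$, and it makes $\bar y^Ts=\nu\delta_j^2$. By (2.2),
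$$(B_{3j-1})_{11}\ge(1+o(1))\,\alpha^2/\nu\ge\Omega.$$

3. The third step is along the first axis. It reaches $x_{3j}=w_{j+1}+(a_{j+1},0)$ with $1-1/\Omega\le a_{j+1}/b_j<1$. Its update gives $(B_{3j})_{11}=1$.

None of the iterates so far equals $w_{j+1}$, so the induction continues.

We take each $\delta_j$ so small that $\delta_j\chi_j$ has $C^{j+3}$ norm at most $2^{-j}$. We also let the $\delta_j$ decrease fast enough for two further properties. For every $j$, all iterates from $w_j$ on, and their limit $x_*$, lie within $r_j/4$ of $w_j$. In addition, $\|x_*-w_{j+1}\|\le|b_j|/\Omega$. Consequently

$$\frac{\|e_{3j}\|}{\|e_{3j-1}\|}\ge\frac{1-2/\Omega}{1+1/\Omega}\ge1-\frac3\Omega.$$

The series for $\varphi$ converges with all its derivatives, and these derivatives vanish at $x_*$. Thus $x_*$ is a KKT point with $H=\operatorname{diag}(1,-\alpha^2)$, and A1–A4 hold with a $\kappa$ independent of $a_1$. Taking $|a_1|$ and $\sum_j\delta_j$ small gives $\|e_0\|\le\kappa^{-C_0}$. □

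## 6 Concluding Remarks

Near a strongly regular minimizer, in the sense of Robinson [13], the cost of learning curvature in SALSA and PDA is governed by the reduced Hessian. Steps that leave the tangent space can damage the matrix, and Theorem 5.1 shows that for SALSA this can destroy the Q-rate. However, the damage from $N$ such steps is polynomial in $N$ on a logarithmic scale, while the accuracy gained before them is exponential in $N$ on the same scale.

The only properties of the SALSA rule that we used are the inequalities (3.5). Theorem 4.1 therefore also holds for the weighted form $\bar y_k=y_k+\rho Q_{k+1}s_k$ of Tapia's update [16], for any fixed $\rho\in[0,\kappa]$ with $H+\rho Q\succeq\kappa^{-1}I$.

Our results are local, and they assume unit steps and exact subproblem solutions. We have not computed the absolute constants. We have not decided whether (1.5) holds at $\gamma=1/2$, or whether the factor $\log\kappa$ multiplying $d$ is necessary. A comparable bound with a merit function line search remains open.
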